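# Unstructured sequential testing with dependent sensors and infrequent communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal may be present in an unknown subset of $K$ sensors. The observations take values in arbitrary spaces, are i.i.d. in time but dependent across sensors, and have finite Kullback–Leibler numbers. We study sequential tests that use $o(|\log\alpha|)$ one-bit messages on average, where $\alpha$ is the false alarm probability. For two sensors with any joint law, and for any number of sensors with an irreducible joint density, we bound the expected sample size of all such tests from below by means of a single-letter information number. If a mutual information condition or a moment condition also holds, one test without feedback attains the bounds under every hypothesis. Under conditions of the same kind, the centralized optimum is attainable exactly when the imaginary powers of each likelihood ratio can be approximated by products of local functions. Our information number can differ from the marginal-matching divergence known from finite alphabets. For three sensors with smooth positive densities, that divergence can vanish while infrequent communication is almost fully efficient.

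## I. Introduction

### A. Problem formulation

At each time $t\in\mathbb N$, sensor $k\in\{1,\dots,K\}$ observes an element $X_t^k$ of a measurable space $\mathcal X^k$. The vectors $X_t=(X_t^1,\dots,X_t^K)\in\mathcal X$ are i.i.d., but their components may be dependent. Their law is $P_0$ when there is no signal, and $P_A$ when the set of affected sensors is $A$. This set is only known to belong to a class $\mathcal P$, which may contain every nonempty subset. We write $P^k$ for the $k$th marginal of a law $P$, and $x^{-k}$ for the vector $x$ without its $k$th component.

We assume throughout that
$$I_1^A:=D(P_A\|P_0)<\infty,\qquad I_0^A:=D(P_0\|P_A)<\infty .$$
All the laws are then equivalent, so "a.s." and "in probability" are unambiguous. We set $z^A:=\log(dP_A/dP_0)$.

In a *decentralized test*, at each time the sensors in turn either stay silent or send one bit. A sensor's action may depend on its own observations, on all earlier transmissions and their times, and on a common random seed independent of the data. Full feedback is therefore allowed. The fusion center sees the transmissions and the seed, stops at a time $T$, and makes a decision $d\in\{0,1\}$. We denote by $N$ the number of bits sent up to time $T$. The test belongs to $\mathcal C_{\alpha,\beta}$ if
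$$P_0(d=1)\le\alpha,\qquad \max_{A\in\mathcal P}P_A(d=0)\le\beta .$$

We fix the model and let $\alpha,\beta\to0$ with $|\log\alpha|/|\log\beta|$ tending to a positive constant. A family of tests is *infrequent* if $\mathsf E[N]=o(|\log\alpha|)$ under every hypothesis.

When the fusion center sees all the data, the optimal performance is [1], [2]
$$\mathsf E_A[T]\sim\frac{|\log\alpha|}{I_1^A}\quad(A\in\mathcal P),\qquad \mathsf E_0[T]\sim\frac{|\log\beta|}{\min_A I_0^A}.\tag{1}$$
Fellouris and Tartakovsky [1] showed that an infrequent family attains (1) when the sensors are independent, and they posed the removal of independence as an open problem. Independence is also assumed by the decentralized tests in [3], [4]. Dependent streams are treated in [5], but without communication constraints.

The closest results for dependent sensors come from zero-rate hypothesis testing. For finite alphabets and strictly positive $Q$, Han [6] and Shalaby and Papamarcou [7] identified the optimal error exponent as
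$$J_{\rm m}(P\|Q):=\inf\{D(R\|Q):\ R^k=P^k\text{ for all }k\}.\tag{2}$$
Interactive, higher-order and sequential versions for finite alphabets appear in [8], [9] and [10], respectively.

### B. Main contributions

Call a function *additive* if it equals $\sum_k\phi^k(x^k)$ a.s., where the $\phi^k$ are real and measurable. They need not be integrable. Call a real measurable function $h$ *phase-additive* if, for every $s\in\mathbb R$, there are additive functions $a_j$ such that
$$e^{ia_j}\to e^{ish}\quad\text{in probability}.$$
These functions form a linear space $\mathcal H$, which is closed under convergence in probability. Define
$$J(P\|Q):=\sup\{\mathsf E_P[h]:\ h\in\mathcal H,\ \mathsf E_Q[e^h]\le1\}.\tag{3}$$
By the Donsker–Varadhan inequality, $\mathsf E_P[h^+]<\infty$ for these $h$, and $0\le J(P\|Q)\le D(P\|Q)$.

We set $J_1^A:=J(P_A\|P_0)$ and $J_0^A:=J(P_0\|P_A)$, and we assume that they are positive. This is automatic if the signal changes some marginal, as in [1], since $h$ can then be a local log-likelihood ratio.

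Let $\mathcal H_k\supset\mathcal H$ be the space of phase-additive functions for the two-sensor network $(X^k,X^{-k})$. Call $P_0$ *irreducible* if any random variable that is a.s. a function of $X^{-k}$, for every $k$, is a.s. constant. By Fubini's theorem, this holds if $P_0$ has a positive density with respect to a product measure, or a Lebesgue density that is positive exactly on a connected open set. We use three conditions.

- **(C)** $\bigcap_k\mathcal H_k=\mathcal H$.
- **(D)** Every $P\in\{P_0\}\cup\{P_A: A\in\mathcal P\}$ satisfies $D(P\|\bigotimes_kP^k)<\infty$, and either $K=2$ or $P_0$ is irreducible.
- **(M)** The suprema defining $J_1^A$ and $J_0^A$ are unchanged if $h$ in (3) is required to have finite $Q$-moments of all orders.

Condition (C) always holds for $K=2$. We show that it holds for every irreducible joint density, so that (D) implies (C).

Our main result is that, under (D), or under (C) and (M), the optimal performance of infrequent tests is
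$$\mathsf E_A[T]\sim\frac{|\log\alpha|}{J_1^A}\quad(A\in\mathcal P),\qquad \mathsf E_0[T]\sim\frac{|\log\beta|}{\min_A J_0^A}.\tag{4}$$
The lower bound needs only (C).

This determines when the decentralized optimality in [1] survives dependence. Under (D), or under (C) with log-likelihood ratios that have all moments, an infrequent family attains (1) if and only if every $z^A$ is phase-additive.

We also show that (3) cannot be replaced by (2), even for smooth positive densities. In the absence of a joint density, $\mathcal H$ cannot in general be replaced by the additive functions either.

The lower bound rests on perturbations of the joint law that remain $L^2$ contractions for complex values of their parameter. We prove that the functions orthogonal to all these perturbations lie in every $\mathcal H_k$. Several ingredients have precedents:

- Tensorization of $L^2$ bounds goes back to Witsenhausen [11].
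- Analytic continuation is used for statistical bounds in [12].
- Lemma II.2 uses complex Gaussian rounding, as in [13].
- Transmitting sums modulo an integer is in the spirit of Körner and Marton [14].
- The three-sensor example exploits Simons' observation that the mean of a sum of three variables is not determined by their marginals [15], [16].

Section II proves the lower bound and Section III constructs the test. Section IV compares (2) with (3), and Section V describes what remains open.

## II. Main results

Through Theorem II.3, $P$ and $Q$ are equivalent laws on $\mathcal X$ with $D(P\|Q)<\infty$. Densities are taken with respect to $Q$, and $p:=dP/dQ$. A *rectangle* in $\mathcal X^n$ is a set $C^1\times\dots\times C^K$ with measurable $C^k\subset(\mathcal X^k)^n$. The index $n$ may run through any sequence tending to infinity.

Fix $k$ and a measurable set $B\subset\mathcal X$. A measurable function $b:\mathcal X\to[-1,1]$ that vanishes outside $B$ is *$k$-invisible on $B$* if
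$$\Big|\int b\,f\bar g\,dQ\Big|\le\int_B|f-g|^2\,dQ\tag{5}$$
for all bounded complex functions $f=f(x^k)$ and $g=g(x^{-k})$. The choice $f=g=1$ gives $\int b\,dQ=0$. Replacing one of them by $1+\epsilon\phi$ and letting $\epsilon\to0$ shows that every one-sensor marginal of the signed measure $bQ$ vanishes.

A *move on $B$* replaces a probability density $r$ by $r+\tau b$. Here $b$ is $k$-invisible on $B$ for some $k$, $r\ge4\tau>0$ on $B$, and $p$ is bounded on $B$. The result is a probability density with the same marginals. We first show that a move keeps large rectangles large.

**Lemma II.1.** *Suppose that a move on $B$ takes the law $R$ to $R'$. Let $C_n$ be rectangles. Let $G_n\subset\mathcal X^n$ be measurable sets whose indicators do not change when an observation $x_t\in B$ is replaced by another point of $B$. If $R^{\otimes n}(C_n\cap G_n)\ge e^{-o(n)}$, then the same holds for $R'$.*

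*Proof.* Put $m:=4\tau1_BQ\le R$. For complex $|\zeta|\le2$, put
$$m_\zeta:=m+\zeta\tau bQ,\qquad R_\zeta:=m_\zeta+(R-m).$$
By (5),
$$\operatorname{Re}\int f\bar g\,dm_\zeta\le\operatorname{Re}\int f\bar g\,dm+\frac12\int|f-g|^2dm=\frac12\int(|f|^2+|g|^2)\,dm .$$
Rotating $f$ and rescaling $f$ and $g$, we obtain
$$\Big|\int f\bar g\,dm_\zeta\Big|\le\|f\|_{L^2(m)}\|g\|_{L^2(m)}.$$
Thus $m_\zeta$ defines a contraction between the $L^2$ spaces of the $x^k$-marginal and the $x^{-k}$-marginal of $m$. Tensor powers of Hilbert space contractions are contractions. Hence
$$|m_\zeta^{\otimes j}(C)|\le m(\mathcal X)^j\quad\text{for every rectangle }C\subset\mathcal X^j.\tag{6}$$

Consider the polynomial $F_n(\zeta):=R_\zeta^{\otimes n}(C_n\cap G_n)$. Expand it according to the set $I$ of times that carry the factor $m_\zeta$, and fix the observations at all other times. On $B^I$, the section of $C_n\cap G_n$ is either empty or agrees with a rectangle. Therefore (6) gives
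$$|F_n(\zeta)|\le\sum_I m(\mathcal X)^{|I|}(1-m(\mathcal X))^{n-|I|}=1,\qquad|\zeta|\le2 .$$

Fix $\gamma\in(0,1)$. Let $\omega>0$ be the harmonic measure of the segment $[1-\gamma,1]$, seen from $0$, in the disc $|\zeta|<2$ slit along that segment. The maximum principle for $\log|F_n|$, in the form of the two-constants theorem [17], gives
$$F_n(0)\le\Big(\max_{1-\gamma\le s\le1}F_n(s)\Big)^{\omega}.$$
For such $s$, the law $R_1=R'$ is a mixture of the probability laws $R_s$ and $R_2$, with weight $1/(2-s)$ on $R_s$. Consequently
$$F_n(1)\ge(1+\gamma)^{-n}F_n(0)^{1/\omega}.$$
Let $n\to\infty$ and then $\gamma\to0$. ∎

The next lemma shows that a function whose mean no move can change must be phase-additive across the cut.

**Lemma II.2.** *Let $h$ be real and bounded on $B$. Suppose that $\int bh\,dQ=0$ for every $b$ that is $k$-invisible on $B$. Then, for every real $s$, the function $e^{ish}$ is a limit in $L^1(B,Q)$ of functions of the form $e^{i\phi(x^k)+i\psi(x^{-k})}$.*

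*Proof.* By scaling $h$, we may take $s=1$. All norms refer to $Q$ restricted to $B$. On complex $L^1$, define the seminorm
$$\|y\|_*:=\inf\Big\{\Big\|y-\sum_j\lambda_jf_j\bar g_j\Big\|_1+\sum_j|\lambda_j|\,\|f_j-g_j\|_2^2\Big\}\le\|y\|_1 .$$
The infimum is over finite sums with $\lambda_j\in\mathbb C$ and $f_j,g_j$ as in (5).

By the Hahn–Banach theorem, there is a function $w$ on $B$ with $|w|\le1$ such that $\int_B wh\,dQ=\|h\|_*$ and $|\int_B wy\,dQ|\le\|y\|_*$ for all $y$. Taking $y=f\bar g$ shows that $w$ satisfies (5). Conjugating $f$ and $g$ shows that $\bar w$ does too. Hence $\operatorname{Re}w$ is $k$-invisible on $B$, and the hypothesis gives $\|h\|_*=0$.

Choose a representation of $h$ with cost below $\epsilon$, and take real parts using
$$\operatorname{Re}(\lambda f\bar g)=\tfrac12(\operatorname{Re}\lambda)\big(|f|^2+|g|^2-|f-g|^2\big)-(\operatorname{Im}\lambda)\operatorname{Im}(f\bar g).$$
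Let $(u_j,v_j)$ be the pair $|\operatorname{Im}\lambda_j|^{1/2}(f_j,g_j)$, with both entries conjugated when $\operatorname{Im}\lambda_j>0$. These define maps $u(x^k)$ and $v(x^{-k})$ into some $\mathbb C^q$. With $\langle u,v\rangle:=\sum_ju_j\bar v_j$, we have
$$\|h-a-\operatorname{Im}\langle u,v\rangle\|_1\le\epsilon,\qquad\int_B|u-v|^2dQ\le\epsilon,\tag{7}$$
where $a$ is a function of $x^k$ plus a function of $x^{-k}$.

It remains to approximate $e^{i\operatorname{Im}\langle u,v\rangle}$. Let $\gamma_\nu$ be independent standard complex Gaussians, indexed by multi-indices $\nu$. Define the continuous random field
$$\Gamma(u):=e^{-|u|^2/2}\sum_\nu\gamma_\nu\frac{u^\nu}{\sqrt{\nu!}},\qquad u\in\mathbb C^q .$$
Its covariance is $\mathsf E[\Gamma(u)\overline{\Gamma(v)}]=\exp(i\operatorname{Im}\langle u,v\rangle-|u-v|^2/2)$. Hence
$$\mathsf E\big|\Gamma(u)-e^{i\operatorname{Im}\langle u,v\rangle}\Gamma(v)\big|^2=2-2e^{-|u-v|^2/2}\le|u-v|^2 .$$

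Let $\operatorname{sg}(y):=y/|y|$, with $\operatorname{sg}(0):=1$. We have $|\operatorname{sg}(y)-\operatorname{sg}(y')|\le2|y-y'|/|y|$ and $\Pr(|\Gamma(u)|<\eta)\le\eta^2$. Therefore
$$\mathsf E\Big|\operatorname{sg}(\Gamma(u))\,\overline{\operatorname{sg}(\Gamma(v))}-e^{i\operatorname{Im}\langle u,v\rangle}\Big|\le2\eta^2+\frac{2|u-v|}{\eta}.$$
Integrate over $B$ and take $\eta=\epsilon^{1/6}$. By (7), some realization of $\Gamma$ satisfies
$$\big\|e^{ih}-e^{ia}\operatorname{sg}(\Gamma(u))\,\overline{\operatorname{sg}(\Gamma(v))}\big\|_1\le\epsilon+4\epsilon^{1/3}.$$
The approximating function has the required form. ∎

We now combine the two lemmas with the generalized information projection of Topsøe and Csiszár [18], [19]. Their theorem states that, if $\mathcal R$ is a convex set of laws and $J_*:=\inf_{R\in\mathcal R}D(R\|Q)<\infty$, then there is a law $P^*$ such that
$$D(R\|Q)\ge D(R\|P^*)+J_*\qquad\text{for all }R\in\mathcal R.\tag{8}$$

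**Theorem II.3.** *There is $h^*\in\bigcap_k\mathcal H_k$ with $\mathsf E_Q[e^{h^*}]=1$ and the following property. If $U_n\subset\mathcal X^n$ is a union of $e^{o(n)}$ rectangles and $\liminf P^{\otimes n}(U_n)>0$, then*
$$Q^{\otimes n}(U_n)\ge\exp\big(-n\,\mathsf E_P[h^*]-o(n)\big).$$
*Under* (C), *we have $\mathsf E_P[h^*]\le J(P\|Q)$.*

*Proof.* Let $\mathcal R$ consist of the laws reached from $P$ in finitely many moves. This set is convex. Indeed, to reach $\lambda R+(1-\lambda)R'$, perform the moves leading to $R$ with each $\tau$ multiplied by $\lambda$, and then those leading to $R'$ with each $\tau$ multiplied by $1-\lambda$.

Let $P^*$ be as in (8). By Pinsker's inequality, the densities $r_j$ of a minimizing sequence converge in $L^1(Q)$ to a density $p^*$ of $P^*$. Taking $R=P$ in (8) shows that $P\ll P^*$. Hence $h^*:=\log p^*$ is finite a.s., and
$$\mathsf E_P[h^*]=D(P\|Q)-D(P\|P^*)\ge J_* .\tag{9}$$

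We claim that $h^*\in\mathcal H_k$ for every $k$. Pass to a subsequence along which $r_j\to p^*$ a.s. By Egorov's theorem, there are sets $B$ with $Q(B)$ arbitrarily close to one on which the convergence is uniform, $p$ is bounded, and $2c\le p^*\le1/c$ for some $c>0$.

Suppose that $b$ is $k$-invisible on such a set and $\int bh^*dQ\ne0$. Changing the sign of $b$ if necessary, write this integral as $-2\kappa<0$. For large $j$ we have $r_j\ge c$ on $B$ and $\int b\log r_j\,dQ\le-\kappa$. For $0<\tau\le c/4$, passing to $r_j+\tau b$ is a move. The inequality
$$(r+y)\log(r+y)\le r\log r+y(1+\log r)+y^2/r$$
shows that this move lowers the divergence from $Q$ by at least $\tau\kappa-\tau^2/c$. For small $\tau$ this amount is positive and independent of $j$, contradicting the definition of $J_*$.

Thus Lemma II.2 applies on $B$. Letting $Q(B)\to1$ proves the claim.

Now fix $\epsilon>0$ and $R\in\mathcal R$, with density $r$. Let $B$ be the union of the sets used in the moves leading to $R$. Then $r=p$ outside $B$, and $r$ is bounded on $B$. Define
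$$G_n:=\Big\{\frac1n\sum_{t\le n}(1_{B^c}\log p)(x_t)\le\mathsf E_P[1_{B^c}\log p]+\epsilon\Big\},$$
$$G_n':=\Big\{\frac1n\sum_{t\le n}(1_B\log r)(x_t)\le\mathsf E_R[1_B\log r]+\epsilon\Big\}.$$
Since $P^{\otimes n}(G_n)\to1$, some rectangle $C_n\subset U_n$ satisfies $P^{\otimes n}(C_n\cap G_n)\ge e^{-o(n)}$. Applying Lemma II.1 once per move gives $R^{\otimes n}(C_n\cap G_n)\ge e^{-o(n)}$.

The function $1_B\log r$ is $R$-integrable and bounded above. By Chernoff's bound, the complement of $G_n'$ has exponentially small $R^{\otimes n}$-probability. On $G_n\cap G_n'$ we have $\prod_tr(x_t)\le e^{n(D(R\|Q)+2\epsilon)}$. Hence
$$Q^{\otimes n}(U_n)\ge e^{-n(D(R\|Q)+2\epsilon)-o(n)}.$$
Optimizing over $R$ and $\epsilon$ and using (9) gives the bound. The last assertion follows from (3). ∎

The sequential lower bound follows by counting transcripts.

**Theorem II.4.** *Under* (C), *every infrequent family of tests in $\mathcal C_{\alpha,\beta}$ satisfies*
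$$\mathsf E_A[T]\ge(1-o(1))\frac{|\log\alpha|}{J_1^A}\quad(A\in\mathcal P),\qquad\mathsf E_0[T]\ge(1-o(1))\frac{|\log\beta|}{\min_AJ_0^A}.$$

*Proof.* Suppose that $\mathsf E_A[T]\le(1-2\epsilon)|\log\alpha|/J_1^A$ along a sequence, and put
$$n:=\lceil(1-\epsilon)|\log\alpha|/J_1^A\rceil.$$
By Markov's inequality, $P_A(T\le n)\ge\epsilon$, and there is $m=o(n)$ with $P_A(N>m)\to0$. Thus the event $U:=\{T\le n,\ N\le m,\ d=1\}$ eventually satisfies $P_A(U)\ge\epsilon/2$, while $P_0(U)\le\alpha$.

The seeds with $P_A(U\mid\text{seed})\ge\epsilon/4$ have probability at least $\epsilon/4$. Those with $P_0(U\mid\text{seed})>8\alpha/\epsilon$ have probability at most $\epsilon/8$. Fix a seed in the first group but not in the second.

A given transcript, including its silences, imposes separate conditions on the data of each sensor. It therefore corresponds to a rectangle. The event $U$ comprises at most $n\sum_{j\le m}\binom{Kn}{j}2^j=e^{o(n)}$ transcripts. Theorem II.3 gives
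$$8\alpha/\epsilon\ge\alpha^{1-\epsilon+o(1)},$$
which is impossible.

For the second bound, apply the same argument to each $A$ with $(P,Q)=(P_0,P_A)$ and the decision $d=0$. ∎

When there is a joint density, the phases in the definition of $\mathcal H$ can be dispensed with. The first part of the proof is a standard decomposition argument; compare [20].

**Theorem II.5.** *Suppose that $P_0$ has a density with respect to a product $\mu$ of $\sigma$-finite measures, and that either $K=2$ or $P_0$ is irreducible. Then every $h\in\bigcap_k\mathcal H_k$ is additive. In particular,* (C) *holds.*

*Proof.* We may take the factors of $\mu$ to be probability measures. Fix $k$, write $(x,y)$ for $(x^k,x^{-k})$, and let $S$ be the set where the density is positive.

For each rational $s$, choose functions $e^{i\phi_j(x)+i\psi_j(y)}$ converging a.s. to $e^{ish}$. After removing a null set from $S$, all these sequences converge everywhere on $S$.

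Regard $S$ as the edge set of a bipartite graph. Along a closed walk, the alternating sum of $\phi_j(x)+\psi_j(y)$ is zero. The alternating sum $\Sigma$ of $h$ therefore satisfies $e^{is\Sigma}=1$ for all rational $s$, so $\Sigma=0$. Choosing a root in each component and taking alternating sums along paths gives functions with $h(x,y)=f_k(x)+g_k(y)$ on $S$.

To check measurability, draw $y_1,y_2,\dots$ independently from the $y$-marginal of $\mu$. By Fubini's theorem, some realization has the property that the sets $\{x:(x,y_j)\in S\}$ cover $P_0^k$-almost every $x$. On the $j$th set, $f_k(x)=h(x,y_j)-g_k(y_j)$ is measurable. The same argument applies to $g_k$. This settles the case $K=2$.

In general, $h-\sum_jf_j(x^j)$ is a.s. a function of $x^{-k}$ for every $k$. By irreducibility, it is constant. ∎

## III. The decentralized test

The test operates on blocks of observations. We first construct the messages for one block.

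**Lemma III.1.** *Let $P$ and $Q$ be equivalent laws, and let $h\in\mathcal H$ satisfy $\mathsf E_Q[e^h]\le1$ and $v:=\mathsf E_P[h]\in(0,\infty)$. Suppose that either*

*(a) $h$ is additive and $D(P\|\bigotimes_kP^k)<\infty$, or*

*(b) $h$ has finite $Q$-moments of all orders.*

*For every $\epsilon>0$ and all large $\ell$, each sensor can map its own $\ell$ observations to at most $\epsilon\ell$ bits, so that some event $\mathcal E$ determined by these bits satisfies*
$$P^{\otimes\ell}(\mathcal E)\ge1-\epsilon,\qquad Q^{\otimes\ell}(\mathcal E)\le e^{-\ell(v-\epsilon)}.$$

*Proof.* Put $Z:=\sum_{t\le\ell}h(X_t)$. Markov's inequality gives $Q^{\otimes\ell}(Z\ge y)\le e^{-y}$.

*(a)* Write $h=\sum_k\phi^k$. Let $\delta:=\epsilon/(2K)$ and $\xi^k:=\lfloor\phi^k/\delta\rfloor$. Entropy $H$ and mutual information $I$ are computed under $P$.

The integer variable $\eta:=\sum_k\xi^k$ is integrable, so $H(\eta)<\infty$. Since $\xi^k$ is determined by $(\eta,X^{-k})$, every finite-valued function $\xi'$ of $\xi^k$ satisfies
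$$H(\xi')\le I(X^k;X^{-k})+H(\eta)\le D\Big(P\,\Big\|\bigotimes_jP^j\Big)+H(\eta).$$
Hence $H(\xi^k)<\infty$. For $S^k:=\sum_{t\le\ell}\xi^k(X_t^k)$ and any positive integer $M$,
$$H(S^k)\le\log(2\ell M+1)+\ell\,H\big(\xi^k1\{|\xi^k|>M\}\big).$$
The last entropy tends to zero as $M\to\infty$, so $H(S^k)=o(\ell)$.

List the values of $S^k$ that have probability at least $2^{-\epsilon\ell/2}$. The list has at most $2^{\epsilon\ell/2}$ entries. By Markov's inequality, it contains $S^k$ with probability tending to one. Sensor $k$ sends the position of $S^k$ in the list, or a failure symbol.

Let $\mathcal E$ be the event that no sensor fails and $\delta\sum_kS^k\ge\ell(v-\epsilon)$. Both bounds follow from the law of large numbers and
$$Z-\epsilon\ell/2\le\delta\sum_kS^k\le Z.$$

*(b)* Let $M:=2^{\lfloor\epsilon\ell\rfloor}$. Phase-additivity with $s=2\pi/M$ provides functions $\phi^k$ such that $h-\sum_k\phi^k$ is within $1/\ell$ of $M\mathbb Z$, outside a set whose probability is at most $e^{-\ell^2}$ under both laws. Sensor $k$ sends
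$$\Big\lfloor\sum_{t\le\ell}\phi^k(X_t^k)\Big\rfloor\bmod M .$$
Unless an observation falls in the exceptional set, the sum of the messages is within $K+1$ of $Z+M\mathbb Z$.

Let $\mathcal E$ be the event that this sum is within $\epsilon\ell/4$ of $\ell v+M\mathbb Z$. By the law of large numbers, $P^{\otimes\ell}(\mathcal E)\to1$.

For large $\ell$, on $\mathcal E$ and in the absence of exceptional observations, either $Z\ge\ell(v-\epsilon/2)$ or $Z\le-M/2$. Thus, for every $q\ge1$,
$$Q^{\otimes\ell}(\mathcal E)\le\ell e^{-\ell^2}+e^{-\ell(v-\epsilon/2)}+\big(2\ell\,\|h\|_{L^q(Q)}/M\big)^q .$$
Choose $q$ with $q\epsilon\log2>v$. ∎

**Theorem III.2.** *Suppose that* (D) *holds, or that* (C) *and* (M) *hold. Then an infrequent family of tests in $\mathcal C_{\alpha,\beta}$, using neither feedback nor randomization, satisfies* (4).

*Proof.* Under (D), Theorem II.5 shows that every function in $\mathcal H$ is additive, so case (a) of Lemma III.1 applies. Under (M), case (b) applies.

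Fix a small $\epsilon>0$ and a large $\ell\ge1/\epsilon$. For each $A$, apply the lemma to a function within $\epsilon$ of the supremum in (3), once with $(P,Q)=(P_A,P_0)$ and once with $(P,Q)=(P_0,P_A)$. Call the resulting events $\mathcal E_1^A$ and $\mathcal E_0^A$.

Divide time into blocks of length $\ell$. Each sensor has at most $2|\mathcal P|\epsilon\ell\le\ell$ bits to send about a block, and it sends them during the next block. The fusion center counts the number $V_j^A(n)$ of blocks, among the first $n$, in which $\mathcal E_j^A$ occurs. It forms the random walks
$$Y_j^A(n):=\ell(J_j^A-2\epsilon)V_j^A(n)-n\log2,\qquad j=0,1,$$
and the stopping times
$$\hat\sigma:=\min_A\inf\{n:Y_1^A(n)\ge\log(|\mathcal P|/\alpha)\},$$
$$\check\sigma:=\max_A\inf\{n:Y_0^A(n)\ge|\log\beta|\}.$$
It stops at $T:=\ell(1+\min\{\hat\sigma,\check\sigma\})$ and sets $d=1$ if and only if $\hat\sigma\le\check\sigma$.

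By Lemma III.1, $e^{Y_1^A}$ is a supermartingale under $P_0$, and $e^{Y_0^A}$ is one under $P_A$. Both start at one. Ville's inequality gives $P_0(\hat\sigma<\infty)\le\alpha$ and $P_A(\check\sigma<\infty)\le\beta$. Hence the test belongs to $\mathcal C_{\alpha,\beta}$.

The walks have bounded increments. The drift of $Y_1^A$ under $P_A$ is at least $\ell c_1^A$, and that of $Y_0^A$ under $P_0$ is at least $\ell c_0^A$, where
$$c_j^A:=(1-\epsilon)(J_j^A-2\epsilon)-\epsilon\log2>0 .$$
For such a walk, the passage time divided by the threshold converges to the reciprocal of the drift. The convergence holds a.s. by the strong law, and the means converge by Wald's identity. It therefore holds in $L^1$, and it passes to finite maxima. Consequently
$$\mathsf E_A[T]\le(1+o(1))\frac{|\log\alpha|}{c_1^A},\qquad\mathsf E_0[T]\le(1+o(1))\frac{|\log\beta|}{\min_Ac_0^A}.$$

Moreover, $N\le2K|\mathcal P|\epsilon T$. Letting $\epsilon\to0$ sufficiently slowly as $\alpha,\beta\to0$ gives an infrequent family that meets the lower bounds of Theorem II.4. ∎

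We can now say when infrequent communication costs nothing to first order.

**Theorem III.3.** *Suppose that* (D) *holds, or that* (C) *holds and every $z^A$ has finite moments of all orders under $P_0$ and $P_A$. Then some infrequent family in $\mathcal C_{\alpha,\beta}$ attains* (1) *if and only if $z^A\in\mathcal H$ for every $A\in\mathcal P$. Under* (D), *this means that each likelihood ratio is a product of functions of the individual observations.*

*Proof.* If $z^A\in\mathcal H$, then $z^A$ and $-z^A$ attain the two suprema, and $J_j^A=I_j^A$. If this holds for every $A$, Theorem III.2 gives (1).

Conversely, suppose that an infrequent family attains (1). Theorem II.4 forces $J_1^A=I_1^A$. Take a maximizing sequence $h_j$ in (3), and put $u_j:=h_j-z^A$. Then $\mathsf E_A[e^{u_j}]\le1$ and $\mathsf E_A[u_j]\to0$, so
$$\mathsf E_A[e^{u_j}-1-u_j]\to0.$$
Thus $h_j\to z^A$ in probability, and $z^A\in\mathcal H$. The last assertion follows from Theorem II.5. ∎

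Three consequences are worth recording.

1. *Signal plus noise.* Let the noise have a positive $C^2$ density $f$ on $\mathbb R^K$, and let the signal add $\theta>0$ to each affected sensor. Assume (D), and that $\mathcal P$ contains all singletons. Infrequent tests attain (1) for every $\theta>0$ if and only if
$$\log f(x)=\sum_k\psi_k(x^k)+\sum_{j<k}c_{jk}x^jx^k .$$
Indeed, a $C^2$ function is additive exactly when its mixed derivatives vanish. For the functions $z^A$, this says that the mixed derivatives of $\log f$ are invariant under all coordinate shifts, and hence constant. In this model, the only dependence that costs nothing is a Gaussian interaction.

2. *A common random signal.* Let the noise be standard Gaussian and independent across sensors. Let all affected sensors receive the same independent $N(0,\sigma^2)$ signal at each time. Since $P_0$ is a product law, (3) separates over the sensors, and $J_1^A=\sum_kD(P_A^k\|P_0^k)$. Infrequent communication multiplies the optimal delay under $P_A$ by
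$$\frac{|A|\sigma^2-\log(1+|A|\sigma^2)}{|A|\,(\sigma^2-\log(1+\sigma^2))},$$
which tends to $|A|$ as $\sigma\to0$.

3. *Fixed sample size.* Under the assumptions of Theorem III.2, Theorem II.3 and Lemma III.1 show that $J$ is also the zero-rate Stein exponent, with a strong converse.

## IV. Comparison with the marginal formula

Formula (2) suggests that infrequent messages are useless when the two hypotheses have the same marginals. This is correct for two sensors with a joint density. It can fail as soon as either of these two restrictions is removed.

**Theorem IV.1.** *(i) If $K=2$ and there is a density with respect to a product measure, then $J=J_{\rm m}$.*

*(ii) For every $\epsilon\in(0,1)$, there are laws $P,Q$ on $\mathbb R^3$ with smooth positive densities, a bounded log-likelihood ratio and identical marginals, such that* (D) *holds and*
$$J(P\|Q)\ge(1-\epsilon)D(P\|Q)>0=J_{\rm m}(P\|Q).$$

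*(iii) There are two-sensor laws $P,Q$ with identical marginals, satisfying* (M), *such that $J(P\|Q)=D(P\|Q)>0$. Yet every additive $h$ with $\mathsf E_Q[e^h]\le1$ has $\mathsf E_P[h]\le0$.*

*In (ii) and (iii), the same conclusions hold with $P$ and $Q$ interchanged.*

*Proof.* *(i)* Moves preserve marginals, so (9) gives $J_{\rm m}\le J_*\le J$.

For the reverse inequality, Theorem II.5 allows us to consider only $P$-integrable functions $h=\phi(x^1)-\psi(x^2)$ with $\mathsf E_Q[e^h]\le1$. Define $h_M$ by clipping $\phi$ and $\psi$ to $[-M,M]$. Then $h_M$ lies between $0$ and $h$, and $h_M\to h$. If $R$ has the marginals of $P$, then
$$\mathsf E_P[h_M]=\mathsf E_R[h_M]\le D(R\|Q)+\log\mathsf E_Q[e^{h_M}].$$
Dominated convergence gives $\mathsf E_P[h]\le J_{\rm m}(P\|Q)$. This clipping argument does not use a joint density.

In both examples below, $\Theta$ is a random sign. It equals $+1$ with probability $3/4$ under $P$ and with probability $1/4$ under $Q$. The divergence between its two laws is $\frac12\log3$ in either direction.

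*(ii)* Put $c_j:=2^{j+2}-3$ for $j\ge0$. Define a random vector $W\in\mathbb R^3$ as follows:

- With probability $1/4$, $W=(1,1,1)$.
- With probability $\frac38\,2^{-j}$, $j\ge0$, $W$ is a uniformly random permutation of $(-c_j,-c_j,c_{j+1})$.

The coordinates of $W$ always sum to $3$. Nevertheless, each coordinate is symmetric:
$$\Pr(W^k=c_j)=\Pr(W^k=-c_j)=2^{-j}/4 .$$

Let $X:=\Theta W+\sigma G$, where $G$ is standard Gaussian in $\mathbb R^3$ and $\Theta,W,G$ are independent. The resulting laws $P,Q$ have smooth positive densities and identical marginals. Their likelihood ratio lies in $[1/3,3]$, and $D(P\|Q)\le\frac12\log3$ by data processing.

The coordinates are independent given $\Theta W$. Under either law, therefore,
$$I(X^1;X^2)+I((X^1,X^2);X^3)\le2H(\Theta W)<\infty,$$
and (D) holds.

With $\lambda:=\frac13\log3$, take
$$h(x):=\lambda(x^1+x^2+x^3)-\tfrac32\lambda^2\sigma^2 .$$
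Then
$$\mathsf E_Q[e^h]=\tfrac14\cdot3+\tfrac34\cdot\tfrac13=1,\qquad\mathsf E_P[h]=\tfrac12\log3-\tfrac16\sigma^2(\log3)^2 .$$
A small $\sigma>0$ gives the claim.

*(iii)* Let $X^1$ be uniform on $\mathbb R/\mathbb Z$ and independent of $\Theta$. Let $X^2:=X^1+\theta\Theta$, where $\theta$ is irrational. Both marginals are uniform under both laws, so the clipping argument proves the assertion about additive functions.

The log-likelihood ratio is the bounded function $\Theta\log3$. For every integer $j$,
$$e^{2\pi ijX^2}e^{-2\pi ijX^1}=e^{2\pi ij\theta\Theta}.$$
The multiples of $\theta$ are dense modulo one, so $\Theta$ is phase-additive. Hence $J=D$, and the supremum is attained by a bounded function.

In both examples, the map $x\mapsto-x$ interchanges $P$ and $Q$. ∎

## V. Extensions

Three questions are not settled here.

First, (C) can fail for $K\ge3$. An example is given by three observations that are uniform modulo $3$ subject to having sum zero. The proof of Theorem II.4 still gives a lower bound, with $\bigcap_k\mathcal H_k$ in place of $\mathcal H$, but we do not know the optimal performance in general.

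Second, for two sensors that satisfy neither (D) nor (M), we have proved only the lower bound. The moment condition is used to prevent a very negative block sum from being mistaken for a positive one after reduction modulo $M$.

Finally, our results concern communication with $K$ fixed. The test of Section III maintains $2|\mathcal P|$ counters, whereas the test in [1] needs only $O(K)$ operations per step. It remains to determine which dependent models admit tests that are both optimal and scalable.
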